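\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\por}{p_{\textup{or}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\exend}{\hfill$\bullet$}

\title{Orienting a graph into a weight-balanced digraph with small
  weighted degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A principal cycle set of a digraph $G$ is a smallest family of
  unions of disjoint cycles that covers $G$. Its cardinality $p(G)$
  governs how large the smallest edge weight can be when $G$ is made
  doubly stochastic by adding self-loops. This paper asks how small
  $p(G)$ can be made when the links of a network are given and their
  directions may be chosen. We prove that every bridgeless graph has
  an orientation with a weight-balanced assignment, with weights in
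  $\{1,\dots,5\}$, in which each vertex of degree $d$ has weighted
  out-degree at most $\lceil 2d/3\rceil+3$. Hence
  $p(G)\le\lceil 2\Delta/3\rceil+3$ can always be achieved, where
  $\Delta$ is the maximum degree. For every $\Delta\ge3$ this is within
  one of the best possible bound, and lowering it for a single $\Delta$
  would prove Tutte's $5$-flow conjecture. We also find the optimal
  coefficient for every connectivity. If $\lambda\ge3$ is odd and every
  odd cut has at least $\lambda$ edges, then $2/3$ can be replaced by
  $(\lambda+1)/(2\lambda)$, and by nothing smaller, with additive term
  $5\lambda+2$. For $\lambda$-edge-connected graphs with $\lambda\ge6$,
  the additive term can be taken to be $5$.
\end{abstract}

\section{Introduction}

Many averaging and optimization protocols on directed networks need
edge weights that are weight-balanced or doubly stochastic, and their
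guarantees often deteriorate as the smallest weight
decreases~\cite{NOOT}. Gharesifard and Cort\'es~\cite{GC} studied when
such weights exist and how agents can compute them. They attached to
each weight-balanceable digraph $G$ the cardinality $p(G)$ of a
\emph{principal cycle set}, a smallest family of unions of disjoint
cycles that covers $G$. They also showed how self-loops turn balanced
weights into doubly stochastic ones. The two constructions are linked:
for an integer $C$, one has $p(G)\le C$ exactly when the second can be
carried out with all original edges receiving weight at least $1/C$
(Lemma~\ref{le:p}).

In~\cite{GC}, and in the traffic-flow problem~\cite{HT} on which it
builds, the directions of the edges are part of the data. For one-way
streets or half-duplex links, they are instead a design choice. By
Robbins' theorem~\cite{Robbins}, a graph has a weight-balanceable
orientation if and only if it is bridgeless. A poor choice, however,
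can make $p$ proportional to the number of vertices even when all
degrees are at most three. This leads to our question: \emph{how small
can $p$ be made by choosing the orientation?} In the language of flows,
we seek a nowhere-zero integer flow that sends as little as possible
through each vertex.

We are not aware of earlier work on this question. Theorems on
nowhere-zero flows usually bound the value on each edge. For maximum
degree $\Delta$, Seymour's $6$-flow theorem~\cite{Seymour} gives
$p\le 5\Delta/2$. Real flows with all values in $[1,1+1/s]$ exist in
$6s$-edge-connected graphs by Lov\'asz, Thomassen, Wu, and
Zhang~\cite{LTWZ}, and in $(4s+2)$-edge-connected graphs by a recent
preprint of Jafari~\cite{Jafari}. For edge-connectivity $\lambda$, the
latter gives a coefficient of $\Delta$ of about
$\frac12+\frac2\lambda$. Other work controls a sum over the whole
graph, such as the cost of a nowhere-zero flow~\cite{CLR} or the length
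of a cycle cover~\cite{Fan92,Fan98}. Such bounds do not prevent the
weight from concentrating at a few vertices.

The paper makes three contributions. First, we show that every
bridgeless graph has a nowhere-zero $6$-flow that sends at most
$\lceil 2d/3\rceil+3$ units through each vertex of degree $d$
(Theorem~\ref{th:main}). Second, we deduce that the worst case of the
problem, over bridgeless graphs of maximum degree at most $\Delta\ge3$,
is either $\lceil 2\Delta/3\rceil+2$ or $\lceil 2\Delta/3\rceil+3$. We
do not decide between the two, but the first value, for any one
$\Delta$, would imply Tutte's $5$-flow conjecture~\cite{Tutte}
(Corollary~\ref{co:extremal}). Third, we show that the optimal
coefficient is $\frac12+\frac1{2\lambda}$ when every odd cut has at
least $\lambda$ edges, for each odd $\lambda\ge3$
(Theorem~\ref{th:odd}). The additive term there is linear in $\lambda$.
It becomes an absolute constant for $\lambda$-edge-connected graphs
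with $\lambda\ge6$ (Theorem~\ref{th:edge}).

The main tool is Proposition~\ref{pr:structure}. It says that a graph
whose odd cuts have at least $\lambda$ edges carries a flow modulo
$\lambda$ with values $\pm1$ outside a bridgeless subgraph of maximum
degree at most $2\lambda-4$. The case $\lambda=3$ is a form of the
decomposition behind Seymour's theorem, for which we claim no novelty.
The rooted induction that proves the general case is modeled on the
argument of DeVos and Nurse~\cite{DN}.

Section~\ref{se:prelim} sets up notation and translates the problem
into one about flows. Section~\ref{se:lower} gives the lower bounds.
Sections~\ref{se:bridgeless} and~\ref{se:high} give the upper bounds
for bridgeless and for highly connected graphs, and
Section~\ref{se:conclusions} lists what remains open.

\section{Mathematical preliminaries}\label{se:prelim}

Graphs are finite, undirected, and loopless. Parallel edges are
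allowed, and two of them form a cycle. In a graph $H=(V,E)$, the degree
of $v$ is $d(v)$ and its degree in a subgraph or edge set $F$ is
$d_F(v)$. A graph is \emph{bridgeless} if every edge lies on a cycle. A
\emph{cut} is the set of edges with exactly one end in a given set of
vertices, and it is \emph{odd} if it has an odd number of edges.

For odd $\lambda\ge3$, we call $H$ \emph{odd-$\lambda$-edge-connected}
if every odd cut has at least $\lambda$ edges. For $\lambda=3$ this
means bridgeless. Every $(\lambda-1)$-edge-connected graph is
odd-$\lambda$-edge-connected. For $S\subseteq V$, the graph $H/S$ is
obtained by merging $S$ into one vertex and deleting the edges with
both ends in $S$. Every cut of $H/S$ is a cut of $H$, so $H/S$ inherits
odd-$\lambda$-edge-connectivity.

\subsection{Basic notions on flows}

Fix a reference orientation of $H$. For a function $x$ on $E$ with
values in $\Z$, $\mathbb{R}$, or $\Z_\lambda$, let $\partial x(v)$ be
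the sum of $x$ over the edges leaving $v$ minus the sum over the edges
entering $v$. Then
\begin{equation}\label{eq:sum}
  \sum_{v\in V}\partial x(v)=0 .
\end{equation}
The vertex $v$ is \emph{balanced} if $\partial x(v)=0$, and $x$ is a
\emph{flow} if all vertices are balanced. We freely reverse an edge
while negating its value. The \emph{throughput} of a real flow $f$ at
$v$ is
\[
  \tau_f(v)=\frac12\sum_{e\ni v}|f(e)| .
\]
It equals the total amount leaving $v$, so it is an integer when $f$ is
integer-valued. Clearly $\tau_{f+g}\le\tau_f+\tau_g$. If $f$ is nowhere
zero, then directing each edge along $f$ and giving it weight $|f(e)|$
produces a weight-balanced digraph with weighted out-degrees
$\tau_f(v)$. Every weight-balanced orientation of $H$ arises in this
way.

We record two standard facts in the form in which they are used.

\begin{lemma}[Completion along a cycle]\label{le:complete}
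  Let $Q$ be a cycle of $H$ or a single vertex. Suppose that values are
  given on the edges with an end outside $V(Q)$, and that all vertices
  outside $V(Q)$ are balanced. Then these values extend to a flow in
  which every other edge not in $Q$ has value $1$.
\end{lemma}
\begin{proof}
  Take a path in $Q$ through all of $V(Q)$, and give value $1$ to the
  unassigned edges not on it. Traverse the path, choosing the value of
  each edge so as to balance the vertex just left. The last vertex is
  balanced by~\eqref{eq:sum}.
\end{proof}

For a set $K$ of directed edges, $K^+(v)$ and $K^-(v)$ denote its
members leaving and entering $v$. We write $x(A)=\sum_{e\in A}x(e)$.

\begin{lemma}[Rounding with degree control]\label{le:round}
  Let $x$ be a real function on the edges of a digraph such that
  $\partial x$ is integer-valued, and let $K$ be a set of edges. Then
  there is an integer function $\bar x$ with
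  $\partial\bar x=\partial x$ and
  $\lfloor x\rfloor\le\bar x\le\lceil x\rceil$ such that, for all $v$,
  \[
    \bar x(K^+(v))\le\lceil x(K^+(v))\rceil,\qquad
    \bar x(K^-(v))\le\lceil x(K^-(v))\rceil .
  \]
\end{lemma}
\begin{proof}
  For each $v$, add vertices $v^+$ and $v^-$. Move the tails of the
  edges in $K^+(v)$ to $v^+$ and the heads of the edges in $K^-(v)$ to
  $v^-$. Add edges $(v,v^+)$ and $(v^-,v)$ with values $x(K^+(v))$ and
  $x(K^-(v))$. The new vertices are balanced and $\partial x(v)$ is
  unchanged. Since the incidence matrix of a digraph is totally
  unimodular, every value can be rounded up or down without changing
  $\partial x$. Restrict the result to the original edges.
\end{proof}

\subsection{Principal cycle sets and orientations}

A digraph is weight-balanceable if and only if every edge lies on a
directed cycle~\cite{HT,GC}. For such a digraph $G$ without isolated
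vertices, $p(G)$ is the least number of unions of vertex-disjoint
directed cycles that together contain all edges~\cite{GC}. The
implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) below are the
constructions of~\cite{GC}.

\begin{lemma}[Three descriptions of $p(G)$]\label{le:p}
  Let $G$ be a loopless weight-balanceable digraph without isolated
  vertices, and let $C$ be a positive integer. The following are
  equivalent:
  \begin{enumerate}
  \item[(i)] $p(G)\le C$;
  \item[(ii)] $G$ has a weight-balanced assignment of positive integers
    with all weighted out-degrees at most $C$;
  \item[(iii)] after adding self-loops where needed, $G$ has a doubly
    stochastic assignment in which every original edge has weight at
    least $1/C$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Given (i), weight each edge by the number of members of a principal
  cycle set that contain it. This gives (ii). Given (ii), raise every
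  weighted out-degree to $C$ with a self-loop and divide by $C$. This
  gives (iii). Given (iii), delete the self-loops, multiply by $C$, and
  apply Lemma~\ref{le:round} with $K$ the set of all edges. This
  gives~(ii).

  Finally, let $w$ be as in (ii). Form a bipartite graph with two
  copies $v',v''$ of each vertex and with $w(e)$ edges $u'v''$ for each
  edge $e=(u,v)$. Add edges $v'v''$ until it is $C$-regular. By
  K\H{o}nig's theorem it splits into $C$ perfect matchings. Once the
  added edges are discarded, each matching is a possibly empty union of
  disjoint cycles of $G$, and together they cover $G$.
\end{proof}

For a bridgeless graph $H$ without isolated vertices, let $\por(H)$ be
the minimum of $p(G)$ over its weight-balanceable orientations $G$. By
Lemma~\ref{le:p},
\begin{equation}\label{eq:por}
  \por(H)=\min\Bigl\{\max_{v\in V}\tau_f(v)\;\Big|\;
  f\text{ is a nowhere-zero integer flow on }H\Bigr\}.
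\end{equation}

\section{How small can a principal cycle set be made?}\label{se:lower}

We begin by showing that the choice of orientation matters.

\begin{example}[Two orientations of a ladder]
  {\rm Consider the ladder with rails $a_1\dots a_N$ and
    $b_1\dots b_N$ and rungs $a_ib_i$, where $N\ge3$. Take the directed
    edges $(a_i,a_{i+1})$, $(b_{i+1},b_i)$, $(b_1,a_1)$, and
    $(a_i,b_i)$ for $i\ge2$. This digraph is strongly connected. Every
    cycle passes through $a_1$ and uses exactly one rung with $i\ge2$,
    so $p=N-1$. Orienting the squares of the ladder alternately
    clockwise and counterclockwise gives $p=2$.\exend}
\end{example}

By~\eqref{eq:por}, $\por(H)\ge\Delta/2$ for a graph of maximum degree
$\Delta$, and an Eulerian orientation attains this value when all
degrees are even. Vertices of odd degree raise the coefficient of
$\Delta$.

\begin{proposition}[The parity obstruction]\label{pr:parity}
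  Let $\lambda\ge3$ be odd and $\Delta\ge\lambda$. The complete
  bipartite graph $K_{\lambda,\Delta}$, which is
  $\lambda$-edge-connected and has maximum degree $\Delta$, satisfies
  \[
    \por(K_{\lambda,\Delta})\ge\frac{\lambda+1}{2\lambda}\,\Delta .
  \]
\end{proposition}
\begin{proof}
  Let $f$ be a nowhere-zero integer flow. At each vertex on the side of
  size $\Delta$, the even integer $2\tau_f$ is at least $\lambda$, and
  hence at least $\lambda+1$. Thus
  $\sum_e|f(e)|\ge(\lambda+1)\Delta$. One of the $\lambda$ vertices on
  the other side therefore has $2\tau_f\ge(\lambda+1)\Delta/\lambda$.
\end{proof}

Cubic graphs that need large flow values raise the additive term.

\begin{proposition}[The flow obstruction]\label{pr:flow}
  Let $H_0$ be a simple bridgeless cubic graph on which every
  nowhere-zero integer flow takes some absolute value at least $s$. For
  each $\Delta\ge3$ there is a simple bridgeless graph $H$ of maximum
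  degree at most $\Delta$ with
  $\por(H)\ge\lceil 2\Delta/3\rceil+s-2$.
\end{proposition}
\begin{proof}
  Write $\Delta-2=3q+\rho$ with $\rho\in\{0,1,2\}$. Subdivide each edge
  of $H_0$ once. At each subdivision vertex attach $q$ copies of $K_4$
  and, if $\rho=2$, one triangle. Each attached graph shares only that
  vertex with the rest. The resulting graph $H$ is simple and
  bridgeless, with maximum degree at most $\Delta$.

  By~\eqref{eq:sum}, a nowhere-zero integer flow on $H$ restricts to a
  flow on each attached graph, and hence induces one on $H_0$. Some
  subdivision vertex therefore receives throughput at least $s$ from
  its two edges in the subdivision of $H_0$. Each copy of $K_4$ adds at
  least $\lceil3/2\rceil=2$, and a triangle adds at least $1$. These
  additions total at least $2q$ if $\rho\le1$ and $2q+1$ if $\rho=2$.
  In both cases this number is $\lceil 2\Delta/3\rceil-2$.
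\end{proof}

The problem is not a postman problem in disguise, as the next example
shows.

\begin{example}[Parity does not determine $\por$]
  {\rm Join a vertex $c$ to three vertices $y_1,y_2,y_3$, and join each
    $y_i$ to a hub by two parallel edges. Take $q$ copies sharing the
    hub, so that $\Delta=6q$. Doubling the edges $cy_i$ makes all
    degrees even. A closed walk allowed to use links in both directions
    can thus cover the graph with only $\Delta/2$ visits to the hub.
    Now consider a nowhere-zero integer flow. If the six hub edges of a
    copy all had absolute value $1$, then the three edges at $c$ would
    have absolute value $2$, and $c$ could not be balanced. So each
    copy adds at least $4$ to the throughput of the hub, and
    $\por\ge2\Delta/3$.\exend}
\end{example}

\section{Strategies for orienting a bridgeless graph}\label{se:bridgeless}

The construction has three steps. We find a modular flow that takes the
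values $\pm1$ outside a subgraph of bounded degree. We lift it to an
integer flow in a way that shares the larger values evenly among the
vertices. Finally, we repair the exceptional subgraph. The first two
steps are carried out for every odd modulus, since
Section~\ref{se:high} needs them as well.

\subsection{Modular flows with few exceptions at each vertex}

\begin{proposition}[A bounded-degree exceptional
  subgraph]\label{pr:structure}
  Let $\lambda\ge3$ be odd and let $H$ be
  odd-$\lambda$-edge-connected. Then $H$ has a bridgeless subgraph $F$
  of maximum degree at most $2\lambda-4$ and a $\Z_\lambda$-flow
  $\varphi$ with $\varphi(e)=\pm1$ for every edge $e$ not in $F$.
\end{proposition}
\begin{proof}
  Define the nonincreasing function
  \[
    b(j)=2\max\bigl\{0,\ \lambda-1-\max\{1,j\}\bigr\},\qquad
    j\in\Z_{\ge0}.
  \]
  It satisfies $b(0)=2\lambda-4$ and
  \begin{equation}\label{eq:b}
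    2+b(j)\le b(i)\qquad\text{if } i\le\lambda-2\text{ and }
    j>\max\{1,i\}.
  \end{equation}
  Fix a vertex $r$, the root, and let $m(v)$ be the number of edges
  between $v$ and $r$. We prove by induction on $|V|$ that $F$ and
  $\varphi$ can be chosen so that
  \begin{equation}\label{eq:ind}
    F\subseteq H-r\qquad\text{and}\qquad d_F(v)\le b(m(v))
    \quad\text{for all } v\ne r .
  \end{equation}
  In particular, every edge at the root gets value $\pm1$. There is
  nothing to prove if $|V|=1$, so let $|V|\ge2$.

  \emph{Case 1: some $y\ne r$ has $m(y)\ge\lambda-1$ or
    $d(y)-m(y)\le1$.} Apply the induction hypothesis to $H/\{r,y\}$,
  rooted at the merged vertex. The resulting $F$ avoids $r$ and $y$. It
  satisfies~\eqref{eq:ind}, because merging does not decrease the
  number of edges from any other vertex to the root. It remains to put
  values $\pm1$ on the $m(y)$ edges from $y$ to $r$ so as to balance
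  $y$. The vertex $r$ is then balanced by~\eqref{eq:sum}.

  If $m(y)\ge\lambda-1$, the available sums $m(y)-2j$, with
  $0\le j\le m(y)$, cover all residues modulo the odd number $\lambda$.
  Otherwise $d(y)\le m(y)+1<\lambda$, so $d(y)$ is even. At most one
  edge at $y$ already has a value, and that value is $\pm1$. We can
  therefore choose the others so that half of the edges at $y$ carry
  one unit in and half carry one unit out.

  From now on, assume that Case~1 does not apply. Then
  $m(v)\le\lambda-2$, and so $b(m(v))\ge2$, for all $v\ne r$. Moreover,
  $H-r$ has minimum degree at least two.

  \emph{Case 2: some cycle $Q$ of $H-r$ contains two distinct neighbors
    of $r$.} Apply the induction hypothesis to $H/V(Q)$, rooted at $r$,
  to obtain $F'$ and $\varphi'$. Extend $\varphi'$ to $H$ by
  Lemma~\ref{le:complete}, and let $F$ consist of the edges of $F'$ and
  $Q$. Each cycle of $F'$ is, in $H$, a cycle or a path with both ends
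  on $Q$, so $F$ is bridgeless. Nothing changes in~\eqref{eq:ind} for
  vertices outside $Q$. For $v\in V(Q)$, the merged vertex has
  $j=\sum_{u\in V(Q)}m(u)>\max\{1,m(v)\}$ edges to $r$. Hence
  $d_F(v)\le2+b(j)\le b(m(v))$ by~\eqref{eq:b}.

  \emph{Case 3: neither of the previous cases applies.} Let $B$ be a
  block of $H-r$ containing at most one cut vertex of $H-r$. Let $z$ be
  that cut vertex, or any vertex of $B$ if there is none, and put
  $Y=V(B)\setminus\{z\}$. Every edge with an end in $Y$ lies in $B$ or
  goes to $r$. Since $H-r$ has minimum degree at least two, $B$ is
  neither a single vertex nor a single edge. Thus any two of its
  vertices lie on a common cycle of $B$. As Case~2 does not apply, $B$
  contains at most one neighbor of $r$.

  Let $t=\sum_{v\in Y}m(v)$. If $t\le1$, let $Q$ be the single vertex
  $z$. If $t\ge2$, then the neighbor $y$ of $r$ in $B$ lies in $Y$ and
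  $m(z)=0$. In that case let $Q$ be a cycle of $B$ through $y$ and $z$.
  Put $W=Y\setminus V(Q)$ and consider
  \[
    H'=H/V(B)\ \text{ rooted at } r,\qquad
    H''=H/(V\setminus W)\ \text{ rooted at the merged vertex}.
  \]
  Both have fewer vertices than $H$, since $|V(B)|\ge2$ and
  $r,z\notin W$. Induction gives $(F',\varphi')$ and $(F'',\varphi'')$.

  The edges of $H'$ are those not in $B$, and the edges of $H''$ are
  those with an end in $W$. The common edges are those from $W$ to $r$.
  There is one if $t=1$ and none otherwise. A common edge meets the
  root in both graphs, so it has value $\pm1$ in both flows. After
  negating $\varphi''$ if necessary, the two flows agree on it.
  Together they give values to all edges with an end outside $V(Q)$.
  The vertices outside $B$ are balanced by $\varphi'$, and those in $W$
  by $\varphi''$. Lemma~\ref{le:complete} now gives a flow $\varphi$ on
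  $H$ with values $\pm1$ outside $F=F'\cup F''\cup Q$.

  Here $F'$ is a subgraph of $H'-r$, which is the graph $H-r-Y$, and
  $F''$ is a subgraph of $H$ with vertices in $W$. So $F$ is a union of
  bridgeless subgraphs of $H-r$. The degree bound in~\eqref{eq:ind}
  follows from the induction hypothesis for vertices outside $B$ and
  for vertices in $W$. For $v\in V(Q)\setminus\{z\}$ we have
  $d_F(v)=2\le b(m(v))$. Finally, consider $z$. If $t\le1$, then
  $d_F(z)\le b(m(z)+t)\le b(m(z))$. If $t\ge2$, then
  $d_F(z)\le2+b(t)\le b(0)=b(m(z))$ by~\eqref{eq:b}.
\end{proof}

The subgraph $F$ cannot be dispensed with. In a $\Z_\lambda$-flow with
values $\pm1$ on $K_{\lambda+1}$, every vertex would be a source or a
sink, and this graph is not bipartite.

\subsection{Lifting a modular flow evenly}

Tutte showed that modular flows lift to integer flows, see~\cite{Zhang}.
Averaging over the possible lifts in order to control a total cost is
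also a familiar device~\cite{Fan92,CLR}. We need a lift that is close
to the average at every vertex simultaneously.

\begin{lemma}[Even lifting]\label{le:lift}
  Let $\lambda=2k+1\ge3$, let $\varphi$ be a $\Z_\lambda$-flow on $H$,
  and let $K$ be the set of edges where $\varphi=\pm k$. There is an
  integer flow $g\equiv\varphi\pmod\lambda$ with $|g|\le2k$ on $E$ and
  $|g|\in\{k,k+1\}$ on $K$ such that, for all $v$,
  \[
    \frac1k\sum_{e\in K,\ e\ni v}|g(e)|\le
    \frac{\lambda+1}{\lambda}\,d_K(v)+\frac4\lambda .
  \]
\end{lemma}
\begin{proof}
  Choose the reference orientation so that each $\varphi(e)$ has a
  representative $a(e)\in\{0,\dots,k\}$. Then $x=a/\lambda$ has
  integer-valued $\partial x$. Let $\bar x$ be given by
  Lemma~\ref{le:round}. It takes values in $\{0,1\}$ and vanishes where
  $a$ does. Therefore $g=a-\lambda\bar x$ is a flow congruent to
  $\varphi$, and $|g|\le\lambda-1=2k$. On $K$ we have $|g|=k+\bar x$
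  and $x=k/\lambda$. Rounding up a multiple of $1/\lambda$ adds at most
  $2k/\lambda$, so
  \[
    \bar x(K^+(v))+\bar x(K^-(v))\le
    \frac k\lambda\,d_K(v)+\frac{4k}\lambda .
  \]
  Add $k\,d_K(v)$ to both sides and divide by $k$.
\end{proof}

\subsection{The bound for bridgeless graphs}

\begin{theorem}[Orientations with small weighted
  degrees]\label{th:main}
  Every bridgeless graph has an integer flow $f$ with $1\le|f(e)|\le5$
  for every edge $e$ and
  \[
    \tau_f(v)\le\Bigl\lceil\frac{2d(v)}3\Bigr\rceil+3
    \qquad\text{for every vertex } v .
  \]
\end{theorem}
\begin{proof}
  Take $F$ and $\varphi$ from Proposition~\ref{pr:structure} with
  $\lambda=3$. Since $F$ is bridgeless and has maximum degree at most
  two, its edges form vertex-disjoint cycles. Let $h$ send one unit
  around each of them, so that $\tau_h\le1$.

  Let $g$ be the lift of $\varphi$ from Lemma~\ref{le:lift}. Here
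  $k=1$, so $K$ is the support of $g$ and contains every edge outside
  $F$. The lemma gives $\tau_g(v)\le(2d(v)+2)/3$. As $\tau_g(v)$ is an
  integer, $\tau_g(v)\le\lceil2d(v)/3\rceil$.

  Put $f=g+3h$. Then $|f|=|g|\in\{1,2\}$ outside $F$, and
  $1\le|f|\le5$ on $F$ because $|g|\le2$. Finally,
  $\tau_f\le\tau_g+3$.
\end{proof}

Let $P(\Delta)$ be the largest value of $\por(H)$ over bridgeless
graphs of maximum degree at most $\Delta$. Tutte's $5$-flow conjecture
asserts that every bridgeless graph has a nowhere-zero integer flow
with absolute values at most $4$.

\begin{corollary}[The worst case, to within one]\label{co:extremal}
  For every $\Delta\ge3$,
  \[
    \Bigl\lceil\frac{2\Delta}3\Bigr\rceil+2\le P(\Delta)\le
    \Bigl\lceil\frac{2\Delta}3\Bigr\rceil+3 .
  \]
  If the $5$-flow conjecture is false, the upper bound is attained for
  every $\Delta\ge3$. Both statements remain true if only simple graphs
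  are considered.
\end{corollary}
\begin{proof}
  The upper bound follows from Theorem~\ref{th:main}
  and~\eqref{eq:por}. The Petersen graph has no nowhere-zero integer
  flow with absolute values at most $3$, so Proposition~\ref{pr:flow}
  applies with $s=4$. If the conjecture is false, it is false for a
  simple bridgeless cubic graph, and the proposition applies with
  $s=5$. See~\cite{Zhang} for these two classical facts.
\end{proof}

Adding self-loops as in Lemma~\ref{le:p} gives the doubly stochastic
form of Theorem~\ref{th:main}.

\begin{corollary}[Doubly stochastic one-way networks]
  Let $H$ be a $2$-edge-connected graph of maximum degree $\Delta$, and
  put $C=\lceil2\Delta/3\rceil+3$. Then $H$ has a strongly connected
  orientation which, after adding self-loops, has a doubly stochastic
  assignment with all other weights in $\{1/C,\dots,5/C\}$.
\end{corollary}

By comparison, if every link is used in both directions, some weight is
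at most $1/\Delta$. The self-loops cannot be omitted in general, since
no orientation of $K_{3,\Delta}$ with $\Delta>3$ is doubly
stochasticable.

\begin{remark}[Computing the orientation]
  {\rm The construction runs in polynomial time. In
    Proposition~\ref{pr:structure}, the applicable case can be read off
    from the degrees and the blocks of $H-r$. Each recursive call has
    fewer non-root vertices than $H$, and in Case~3 the two calls
    together have no more than $H$. There are thus $O(|V|)$ calls.
    Lemma~\ref{le:lift} is one network flow computation.\exend}
\end{remark}

\begin{remark}[Cycle covers]
  {\rm Decompose the flow $g$ in the proof of Theorem~\ref{th:main}
    into cycles and add the cycles of $F$. This covers the edges of any
    bridgeless graph by undirected cycles, with each vertex $v$ on at
    most $\lceil2d(v)/3\rceil+1$ of them. To our recollection, the bound
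    $2\Delta/3+2$ for such covers was conjectured by Fan in connection
    with a problem of Pyber. We have not confirmed this attribution,
    and nothing here depends on it.\exend}
\end{remark}

\section{Strategies for orienting a highly connected
  graph}\label{se:high}

We now show that the coefficient in Proposition~\ref{pr:parity} is the
true one for every odd $\lambda$. Both proofs in this section apply
Theorem~\ref{th:main} to a sparse subgraph.

\subsection{Graphs without small odd cuts}

\begin{theorem}[The optimal coefficient]\label{th:odd}
  Let $\lambda\ge3$ be odd. Every odd-$\lambda$-edge-connected graph
  has a nowhere-zero integer flow $f$ with
  \[
    \tau_f(v)\le\frac{\lambda+1}{2\lambda}\,d(v)+5\lambda+2
    \qquad\text{for every vertex } v .
  \]
\end{theorem}
\begin{proof}
  For $\lambda=3$ this follows from Theorem~\ref{th:main}, so let
  $\lambda=2k+1\ge5$. Take $F$ and $\varphi$ from
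  Proposition~\ref{pr:structure}, and apply Lemma~\ref{le:lift} to the
  flow $k\varphi$. The set $K$ contains every edge outside $F$, so
  $d(v)-d_K(v)\le2\lambda-4$. The real flow $g/k$ has absolute value at
  least $1$ outside $F$ and at most $2$ everywhere. Moreover,
  \begin{align*}
    2\tau_{g/k}(v)
    &\le\frac{\lambda+1}\lambda\,d_K(v)+\frac4\lambda
      +2\bigl(d(v)-d_K(v)\bigr)\\
    &\le\frac{\lambda+1}\lambda\,d(v)
      +\Bigl(1-\frac1\lambda\Bigr)(2\lambda-4)+\frac4\lambda
    \ \le\ \frac{\lambda+1}\lambda\,d(v)+2\lambda-4 .
  \end{align*}
  Apply Theorem~\ref{th:main} to the bridgeless graph $F$ and extend
  the result by zero. This gives an integer flow $h$ with support
  $E(F)$ and
  \[
    3\tau_h(v)\le2(2\lambda-4)+2+9=4\lambda+3 .
  \]
  The real flow $f_0=g/k+3h$ has $|f_0|\ge1$ on every edge and
  \[
    \tau_{f_0}(v)\le\frac{\lambda+1}{2\lambda}\,d(v)+5\lambda+1 .
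  \]
  Direct each edge along $f_0$, and apply Lemma~\ref{le:round} with the
  set of all edges in the role of $K$. The result is an integer flow
  $f\ge1$ with $\tau_f\le\lceil\tau_{f_0}\rceil$.
\end{proof}

Combining this result with Proposition~\ref{pr:parity} gives the
following.

\begin{corollary}[Asymptotics for each edge-connectivity]
  Fix $\kappa\ge2$ and let $\lambda$ be the smallest odd integer with
  $\lambda\ge\kappa$. As $\Delta\to\infty$, the largest value of
  $\por(H)$ over $\kappa$-edge-connected graphs of maximum degree at
  most $\Delta$ is $\frac{\lambda+1}{2\lambda}\Delta+O(\kappa)$.
\end{corollary}

The coefficient is thus $2/3$ for $\kappa=2,3$, it is $3/5$ for
$\kappa=4,5$, and it is $4/7$ for $\kappa=6,7$.

\subsection{An additive term independent of the connectivity}

When all cuts are large, the dependence of the additive term on
$\lambda$ can be removed. We use the following result, which is needed
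nowhere else in the paper.

\begin{theorem}[{Hasanvand \cite[Theorem~1.5]{Hasanvand}}]\label{th:trees}
  Let $s$ and $\lambda\ge2s$ be positive integers. Every
  $\lambda$-edge-connected graph has $s$ edge-disjoint spanning trees
  whose union has degree at most
  $\lceil s(d(v)-2s)/\lambda\rceil+2s$ at each vertex $v$.
\end{theorem}

Correcting parities inside a spanning tree, as we do next, goes back to
Jaeger~\cite{Jaeger}.

\begin{theorem}[An absolute additive term]\label{th:edge}
  Let $\lambda\ge6$ be an integer. Every $\lambda$-edge-connected graph
  has an integer flow $f$ with $1\le|f(e)|\le5$ for every edge $e$ and
  \[
    \tau_f(v)\le\frac{\lambda+1}{2\lambda}\,d(v)+5
    \qquad\text{for every vertex } v .
  \]
\end{theorem}
\begin{proof}
  Let $T_1,T_2,T_3$ be given by Theorem~\ref{th:trees} with $s=3$.
  Their union has degree at most $3d(v)/\lambda+7$ at each $v$. Every
  vertex set of even size is the set of odd-degree vertices of some
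  subgraph of the spanning tree $T_3$. We can therefore choose
  $J\subseteq T_3$ so that $H_1=T_1\cup T_2\cup J$ satisfies
  $d_{H_1}(v)\equiv d(v)\pmod2$ for all $v$.

  The graph $H_1$ contains two edge-disjoint spanning trees, so it is
  bridgeless. Give it the flow of Theorem~\ref{th:main}. The remaining
  edges form a graph with all degrees even. Decompose it into cycles
  and send one unit around each. The combined flow $f$ has absolute
  values between $1$ and $5$, and
  \[
    \tau_f(v)\le\frac{d(v)-d_{H_1}(v)}2+\frac{2d_{H_1}(v)+2}3+3
    =\frac{d(v)}2+\frac{d_{H_1}(v)}6+\frac{11}3
    \le\frac{\lambda+1}{2\lambda}\,d(v)+\frac{29}6 .
  \]
  This proves the claim.
\end{proof}

For odd $\lambda\ge7$ and every $\Delta\ge\lambda$,
Proposition~\ref{pr:parity} and Theorem~\ref{th:edge} determine the
worst case over $\lambda$-edge-connected graphs to within $5$.

\section{Conclusions}\label{se:conclusions}

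When the directions of a bridgeless network may be chosen, the size of
a principal cycle set can be bounded in terms of the maximum degree
alone. We have located the best such bound to within one, and we have
found the optimal coefficient of the maximum degree for every
edge-connectivity. The same bounds control the smallest link weight of
the doubly stochastic matrices obtained by adding self-loops.

Three questions remain. The equality
$P(\Delta)=\lceil2\Delta/3\rceil+2$ implies the $5$-flow conjecture,
and we do not know whether the converse holds. We also do not know
whether the term $5\lambda+2$ in Theorem~\ref{th:odd} can be replaced
by an absolute constant when small even cuts are present. Finally, our
constructions are centralized. It would be useful to know how quickly
agents communicating over the mirror digraph can agree on such an
orientation.

\end{document}
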